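# Smooth Selections of Paraconvex Multifunctions on Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a $\rho$-paraconvex multifunction, defined on the whole of a normed space $X$ and having nonempty compact values in an $m$-dimensional space, admits a selection which is itself $\rho$-paraconvex. The constant increases by a factor depending only on $m$. The modulus function $\rho$ is arbitrary, and nothing is assumed about the dimension or the smoothness of $X$. If the multifunction is bounded on some ball, the selection is Fréchet differentiable, with a Taylor remainder of order $\rho$. For $m=1$ this is Ilmanen's insertion lemma in the form due to Kryštof. When $X$ is uniformly smooth of power type, we deduce a Whitney extension theorem under paraconvex constraints. We also prove two converses for $\rho=\|\cdot\|^2$. If $\dim X\ge2$, the selection property characterizes finite-dimensional image spaces. For mappings ordered by a closed convex pointed cone of $\mathbb R^m$, the insertion lemma holds if and only if the cone is polyhedral.

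**Keywords** Paraconvex multifunction · Smooth selection · Ilmanen's lemma · Semiconcavity · Whitney extension · Polyhedral cone

**Mathematics Subject Classification** 49J53 · 54C65 · 26B25 · 46T20

## 1 Introduction and Preliminaries

A basic question about a multifunction is how much of its regularity can be retained by a selection. Michael's theorem [17] answers it for continuity. A Lipschitz multifunction with nonempty compact convex values in a finite-dimensional space has a Lipschitz selection, given by the Steiner point. The restriction on the image space is essential, but the domain may be any metric space [19]; see [9] for much more general results. Here we establish a theorem of the same scope with one more derivative.

The appropriate hypothesis turns out to be paraconvexity:
$$
tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+\kappa t(1-t)\rho(x_1-x_2)\mathbb B .
$$
It was introduced by Rolewicz [20] for powers of the norm, and Jourani [13] proved open mapping and inversion theorems for it. Ngai, Tron, Vu and Théra [18] treated general modulus functions and showed that the usual normal cones to the graph coincide. For a continuous single-valued mapping, paraconvexity amounts to smoothness. It is therefore natural to ask whether a paraconvex multifunction, whose graph may have corners and empty interior, always contains a smooth mapping.

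For real intervals the answer is known. The multifunction $[f,\bar f]$ is paraconvex exactly when $f$ and $-\bar f$ are paraconvex. Ilmanen's lemma [12] inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one; see also [2,6]. Answering a question of Fathi and Zavidovique [6], Kryštof [14,15] treated general moduli. His global version holds on every normed space, and its proof takes a supremum of functions.

For vector values there is no such supremum, and the Steiner point inherits the corners of the graph. It yields directionally differentiable selections under suitable hypotheses [3]. Fefferman, Israel and Luli [7] proved a finiteness principle for smooth selections of general convex-valued multifunctions on $\mathbb R^n$. Their constants depend on $n$, and their proof uses partitions of unity on cubes. No such localization is available in general, since a Banach space that is not superreflexive has no bump function with uniformly continuous derivative [4, Chap. V].

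The results of this article are the following.

- An everywhere defined paraconvex multifunction with nonempty compact values in an $m$-dimensional space has a selection with the same modulus. This holds on every normed space, with a loss depending only on $m$ (Theorem 4.1).
- On spaces with smoothness of power type, there are extension, approximation and local existence theorems for smooth selections with values in $\mathbb R^m$ (Section 5).
- For the quadratic modulus, the selection theorem fails in every infinite-dimensional Banach image space, already on a two-dimensional domain (Theorem 6.1).
- For the order given by a closed convex pointed cone of $\mathbb R^m$, Ilmanen's lemma holds exactly when the cone is polyhedral (Theorem 6.2).

The main proof localizes at the scale of the values and then eliminates one coordinate, a scheme reminiscent of Fefferman and Phong [8]. The new point is that the partition of unity is built from the multifunction itself. It has only $m$ members and requires no smoothness of $X$.

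### 1.1 Notation and Tools

All spaces are real, $X$ and $Y$ are normed, and $\mathbb B$ is the closed unit ball of the image space. Unless otherwise stated, $\mathbb R^m$ carries the max-norm, and $\pi_i$ is its $i$th coordinate. A multifunction is *closed* if its graph is closed. It is *bounded on a set* if the union of its values over that set is bounded.

**Definition 1.1** *(Modulus function [18])* A modulus function is a continuous, convex, even function $\rho:X\to[0,+\infty)$ with $\rho(0)=0$ and $\rho(h)/\|h\|\to0$ as $h\to0$.

We fix such a function. Note that $\rho(th)\le t\rho(h)$ for $t\in[0,1]$.

**Definition 1.2** *(Steps)* A step is a pair $s=(t,h)\in[0,1]\times X$. Its cost and its averaging operator are
$$
c(s)=t(1-t)\rho(h),\qquad A_su(x)=t\,u(x+(1-t)h)+(1-t)\,u(x-th).
$$
The same formula, with Minkowski sums, defines $A_sF$ for a multifunction $F$.

The operators $A_s$ commute with one another. We have $A_su(x)=\mathbb E\,u(x+\xi)$, where $\xi$ equals $(1-t)h$ with probability $t$ and $-th$ otherwise. Moreover,
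$$
\mathbb E\,\rho(\xi)\le 2c(s). \tag{1}
$$
For a mapping $u$ of class $C^2$,
$$
A_su(x)-u(x)=\int_0^1k_t(\sigma)\,u''(x+(\sigma-t)h)(h,h)\,d\sigma, \tag{2}
$$
where $k_t(\sigma)=\min\{\sigma(1-t),t(1-\sigma)\}$ has integral $t(1-t)/2$.

Two classical theorems are used in Section 6.

- *Dvoretzky's theorem* [5]. If $Y$ is an infinite-dimensional Banach space, then for every $m$ there is a linear map $T:\mathbb R^m\to Y$ with $\frac12\|y\|_2\le\|Ty\|\le\|y\|_2$.
- *Hoffman's bound* [11]. The distance to the solution set of a consistent finite system of linear inequalities in $\mathbb R^m$ is at most a constant times the largest violation. The constant does not depend on the right-hand side.

## 2 Paraconvexity, Differentiability and Insertion

**Definition 2.1** Let $\kappa\ge0$. A multifunction $F:X\rightrightarrows Y$ is *paraconvex with constant $\kappa$* if
$$
A_sF(x)\subseteq F(x)+\kappa c(s)\mathbb B\quad\text{for all }x\text{ and }s.
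$$
A real function $u$ is *paraconvex with constant $\kappa$* if $u\le A_su+\kappa c(s)$ for all $s$, and *paraconcave* if $-u$ is paraconvex. A mapping $g:X\to Y$ is *paraaffine with constant $\kappa$* if $\|A_sg-g\|\le\kappa c(s)$ for all $s$.

The first notion is the $\rho$-paraconvexity of [18], and paraaffine mappings are its single-valued instances. The following facts are immediate from the definition and, for (iv), the separation theorem.

**Observation 1**

*(i) Constants add under sums. A finite-valued supremum of functions that are paraconvex with constant $\kappa$ is paraconvex with constant $\kappa$.*

*(ii) The values of a paraconvex multifunction are convex.*

*(iii) If $F$ is paraconvex with constant $\kappa$, so is $\operatorname{dist}(0,F(\cdot))$ on $\operatorname{Dom}F$.*

*(iv) Let $F$ have nonempty compact convex values in a finite-dimensional space. Then $F$ is paraconvex with constant $\kappa$ if and only if, for each functional $e$ of norm one, the support function $x\mapsto\max\langle e,F(x)\rangle$ is paraconcave with constant $\kappa$.*

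We first record the standard link with differentiability. Put $\omega(r)=\sup\{\rho(h)/\|h\|:0<\|h\|\le r\}$.

**Lemma 2.1** *Let $Y$ be complete, and let $g:X\to Y$ be paraaffine with constant $\kappa$ and bounded on some ball. Then $g$ is Fréchet differentiable and, for $h\ne0$,*
$$
\|g(x+h)-g(x)-g'(x)h\|\le\kappa\rho(h),\qquad \|g'(x+h)-g'(x)\|\le4\kappa\,\omega(2\|h\|). \tag{3}
$$

***Proof*** Set $Q(\tau)=(g(x+\tau h)-g(x))/\tau$. The definition gives $\|Q(\sigma)-Q(\tau)\|\le\kappa\rho(\tau h)/\tau$ for $0<\sigma<\tau$. Thus $L_xh=\lim_{\sigma\downarrow0}Q(\sigma)$ exists and satisfies the first inequality of (3).

The map $L_x$ is positively homogeneous. The midpoint inequality for $x+\tau h$ and $x+\tau k$, divided by $\tau$, gives $L_x(h+k)=L_xh+L_xk$ in the limit. So $L_x$ is linear. If $g$ is bounded near $x_0$, then $L_{x_0}$ is continuous, and the remainder estimate at $x_0$ shows that $g$ is locally bounded everywhere. Hence every $L_x$ is continuous.

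Finally, three applications of the remainder estimate give
$$
\|(L_{x+h}-L_x)k\|\le\kappa(\rho(h)+\rho(k)+\rho(h+k)).
$$
Take the supremum over $\|k\|=\|h\|$. □

In particular, for $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$, the continuous paraaffine mappings are those of class $C^{1,\gamma-1}$, meaning that the derivative is globally Hölder of order $\gamma-1$. The converse implication follows from Taylor's formula and (1).

The next lemma is due to Kryštof [14]. We include the argument in order to keep track of the two constants.

**Lemma 2.2** (Insertion) *Let $f\le\bar f$ be real functions on $X$, with $f$ paraconvex with constant $a$ and $\bar f$ paraconcave with constant $b$. There is a function $g$ with $f\le g\le\bar f$ which is paraconvex with constant $a$ and paraconcave with constant $b$.*

***Proof*** Let $g$ be the supremum of all minorants of $\bar f$ that are paraconvex with constant $a$. Since averaging operators commute, $A_sg-bc(s)$ is paraconvex with constant $a$. It is at most $A_s\bar f-bc(s)\le\bar f$, and therefore at most $g$. □

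Repeated insertion gives a decomposition property of Riesz type.

**Lemma 2.3** (Decomposition) *Let $W_1,\dots,W_m\ge0$ be paraconcave with constant $2b$. Let $d$ be paraaffine with constant $b$, with $0\le d\le\sum_iW_i$. Then $d=\sum_iw_i$, where $0\le w_i\le W_i$ and each $w_i$ is paraaffine with constant $6mb$.*

***Proof*** Start with $\sigma_0=d$. If $0\le\sigma_{j-1}\le\sum_{i\ge j}W_i$, then
$$
\max\{0,\sigma_{j-1}-W_j\}\le\min\Big\{\sigma_{j-1},\sum_{i>j}W_i\Big\}.
$$
Insert $\sigma_j$ between these two functions by Lemma 2.2. Inductively, $\sigma_j$ is paraconvex with constant $(2j+1)b$ and paraconcave with constant $2mb$. Both constants are at most $3mb$, and $\sigma_m=0$. Take $w_j=\sigma_{j-1}-\sigma_j$. □

We also need a discrete version of Glaeser's inequality [10].

**Lemma 2.4** *If $u\ge0$ is paraconcave on $X$ with constant $a$, then*
$$
\big|\sqrt{u(x+h)}-\sqrt{u(x)}\big|\le2\sqrt{a\rho(h)} .
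$$

***Proof*** Put $u_n=u(x+nh/2)$ and $\varepsilon=a\rho(h)/4$. Then $u_{n+1}-2u_n+u_{n-1}\le2\varepsilon$, so that
$$
0\le u_n\le u_0+n(u_1-u_0)+n(n-1)\varepsilon\qquad(n\ge1).
$$
Hence $u_0-u_1\le\inf_{n\ge1}\big(u_0/n+(n-1)\varepsilon\big)\le2\sqrt{\varepsilon u_0}$. This yields $\sqrt{u_0}-\sqrt{u_1}\le2\sqrt\varepsilon$, and likewise $\sqrt{u_1}-\sqrt{u_2}\le2\sqrt\varepsilon$. Add the two inequalities, and then exchange $x$ and $x+h$. □

## 3 Operations Preserving Paraconvexity

Three operations enter the proof of the selection theorem. The first is the counterpart of a familiar estimate for the intersection of a Lipschitz multifunction with a ball.

**Lemma 3.1** (Truncation) *Let $F:X\rightrightarrows Y$ be paraconvex with constant $a$, and let $r\ge0$ be paraconcave with constant $b$. Assume that $F(x)\cap r(x)\mathbb B\ne\emptyset$ for all $x$. Then $G=F\cap2r\mathbb B$ is paraconvex with constant $4a+6b$.*

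***Proof*** Let $y\in A_sG(x)$, and write $r=r(x)$ and $c=c(s)$. We have $\|y\|\le2r+2bc$, and there is $z\in F(x)$ with $\|z-y\|\le ac$. If $\|z\|\le2r$, we are done.

Otherwise $\|z\|=2r+\varepsilon$ with $0<\varepsilon\le(a+2b)c$. Choose $z_0\in F(x)\cap r\mathbb B$ and put
$$
z'=z+\frac{\varepsilon}{r+\varepsilon}(z_0-z)\in F(x).
$$
Then $\|z'\|\le2r$ and $\|z'-z\|\le3\varepsilon$. Thus $z'\in G(x)$ and $\|z'-y\|\le(4a+6b)c$. □

**Lemma 3.2** (Slicing) *Let $H:X\rightrightarrows\mathbb R^m$ be paraconvex with constant $a$, and fix $i$ and $L\ge1$. Suppose that for every $x$ there is $r\ge0$ with*
$$
[-r,r]\subseteq\pi_iH(x),\qquad H(x)\subseteq Lr\mathbb B .
$$
*Then $S=H\cap\ker\pi_i$ has nonempty values and is paraconvex with constant $(1+2L)a$.*

***Proof*** The values are clearly nonempty. Let $y\in A_sS(x)$, and choose $z\in H(x)$ with $\|z-y\|\le ac(s)$. Then $|z_i|\le ac(s)$, and we may assume $z_i\neq0$. In this case $r>0$, and some $z^0\in H(x)$ has $i$th coordinate $-r\operatorname{sign}z_i$. The point
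$$
z+\frac{|z_i|}{|z_i|+r}(z^0-z)
$$
lies in $S(x)$, at distance at most $2L|z_i|$ from $z$. □

The third operation is multiplication by a cutoff. The cutoff need not be paraaffine, or even continuous, but its irregularity is compensated by the smallness of the values. Let $\Delta=\{z\in\mathbb R_+^m:\sum_iz_i=1\}$.

**Lemma 3.3** (Multiplication) *Let $w_1,\dots,w_m\ge0$ and $d=\sum_iw_i$ all be paraaffine with constant $a$. Let $\vartheta$ be of class $C^2$ near $\Delta$, and suppose that for some $\beta\ge1$, all $z\in\Delta$ and all $\zeta\in\mathbb R^m$,*
$$
0\le\vartheta(z)\le1,\qquad|\vartheta'(z)\zeta|\le\beta\|\zeta\|,\qquad|\vartheta''(z)(\zeta,\zeta)|\le\beta^2\|\zeta\|^2 .
$$
*Let $\theta:X\to[0,1]$ equal $\vartheta(w/d)$ wherever $d>0$. If $G:X\rightrightarrows\mathbb R^m$ has nonempty compact values, is paraconvex with constant $a$, and satisfies $G\subseteq4d\,\mathbb B$, then $\theta G$ is paraconvex with constant $1300\beta^2a$.*

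***Proof*** Let $u$ be the support function of $G$ for a functional of norm one. It is paraconcave with constant $a$, and $|u|\le4d$. By Observation 1(iv), it suffices to bound $A_s(\theta u)(x)-(\theta u)(x)$. Write $c=c(s)$.

If $d(x)=0$, this difference is at most $4A_sd(x)\le4ac$.

Suppose that $d(x)>0$. Below, a letter without a tilde denotes a value at $x$, and a letter with a tilde denotes the value at $x+\xi$. Put $z=w/d$ and $\nu=u/d$. If $\tilde d=0$, set $\tilde z=z$ and $\tilde\nu=\nu$. In all cases,
$$
\tilde w=\tilde d\tilde z,\qquad\tilde u=\tilde d\tilde\nu,\qquad\tilde\theta\tilde u=\vartheta(\tilde z)\tilde u .
$$

Let $v$ be paraconcave with constant $a$, with $0\le v\le d$ on $X$. When $\tilde d>0$, the numbers $\alpha=\sqrt{v/d}$ and $\tilde\alpha=\sqrt{\tilde v/\tilde d}$ lie in $[0,1]$ and satisfy
$$
\sqrt{\tilde d}\,(\tilde\alpha-\alpha)=\big(\sqrt{\tilde v}-\sqrt v\big)-\alpha\big(\sqrt{\tilde d}-\sqrt d\big).
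$$
Lemma 2.4 therefore gives $\sqrt{\tilde d}\,|\tilde\alpha^2-\alpha^2|\le8\sqrt{a\rho(\xi)}$. Taking $v=w_i$ and $v=(u+4d)/8$, we obtain
$$
\sqrt{\tilde d}\,\|\tilde z-z\|\le8\sqrt{a\rho(\xi)},\qquad\sqrt{\tilde d}\,|\tilde\nu-\nu|\le64\sqrt{a\rho(\xi)} . \tag{4}
$$
These inequalities are trivial when $\tilde d=0$.

Put $\ell=\vartheta'(z)$. Then $\vartheta(\tilde z)-\vartheta(z)=\ell(\tilde z-z)+R$ with $|R|\le\frac12\beta^2\|\tilde z-z\|^2$. Since $\tilde d(\tilde z-z)=\tilde w-w-(\tilde d-d)z$, we have the identity
$$
\tilde\theta\tilde u-\theta u=\theta(\tilde u-u)+\nu\,\ell\big(\tilde w-w-(\tilde d-d)z\big)+\tilde d(\tilde\nu-\nu)\,\ell(\tilde z-z)+R\tilde u .
$$
The expectations of the first two terms are at most $ac$ and $8\beta ac$. By (4), the last two terms are at most $512\beta a\rho(\xi)$ and $128\beta^2a\rho(\xi)$. By (1), the total expectation is at most $(1+8+1024+256)\beta^2ac$. □

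## 4 Selections of Paraconvex Multifunctions

We can now prove the main result.

**Theorem 4.1** *For each $m\ge1$ there is a number $C(m)\ge1$ with the following property. Let $X$ be any normed space, $\rho$ any modulus function on $X$, and $Y$ an $m$-dimensional normed space. Let $F:X\rightrightarrows Y$ be paraconvex with constant $\kappa$, with $F(x)$ nonempty and compact for every $x\in X$. Then $F$ has a selection $g$ which is paraaffine with constant $C(m)\kappa$. One may take $C(m)=(C_0m)^{8m}$, where $C_0$ is an absolute constant.*

*If $F$ is bounded on some ball, then $g$ is Fréchet differentiable and satisfies (3) with $C(m)\kappa$ in place of $\kappa$. This is the case when $X$ is complete and $F$ is closed.*

***Proof*** We first take $Y=\mathbb R^m$ with the max-norm, and construct an admissible factor $N_m\ge1$ by induction. Lemma 2.2 gives $N_1=1$. Let $m\ge2$.

*Step 1. A paraaffine scale.* Put $f_i=\min\pi_iF$, $\bar f_i=\max\pi_iF$ and $D=\sum_i(\bar f_i-f_i)$. Insert $p_i$ between $f_i$ and $\bar f_i$. The mapping $p=(p_i)$ is paraaffine with constant $\kappa$, so $F_1=F-p$ is paraconvex with constant $2\kappa$. Also $F_1\subseteq D\mathbb B$.

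The function $\operatorname{dist}(0,F_1)$ is paraconvex with constant $2\kappa$, and $D$ is paraconcave with constant $2m\kappa$. A second insertion gives a function $d$, paraaffine with constant $2m\kappa$, such that
$$
\operatorname{dist}(0,F_1)\le d\le D .
$$

*Step 2. Truncation at this scale.* By Lemma 3.1, $F_2=F_1\cap2d\,\mathbb B$ is paraconvex with constant $b=20m\kappa$. Its widths $W_i=\max\pi_iF_2-\min\pi_iF_2$ are paraconcave with constant $2b$. We claim that
$$
d\le W_1+\dots+W_m . \tag{5}
$$
This is clear where $D=0$. Elsewhere choose $y_0\in F_1(x)\cap d(x)\mathbb B$. Since $F_1(x)$ is convex and has diameter at most $D(x)$,
$$
y_0+\frac{d(x)}{D(x)}\big(F_1(x)-y_0\big)\subseteq F_2(x).
$$
The widths of the set on the left add up to $d(x)$, which proves (5).

*Step 3. Centering.* By (5) and Lemma 2.3, $d=\sum_iw_i$ with $0\le w_i\le W_i$, where each $w_i$ is paraaffine with constant
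$$
a=6mb=120m^2\kappa .
$$
Insert functions $q_i$, paraaffine with constant $4mb$, such that
$$
\min\pi_iF_2+\tfrac12w_i\le q_i\le\max\pi_iF_2-\tfrac12w_i .
$$
Then $G=F_2-q$ is paraconvex with constant $a$, and
$$
G\subseteq4d\,\mathbb B,\qquad[-\tfrac12w_i,\tfrac12w_i]\subseteq\pi_iG\quad(1\le i\le m). \tag{6}
$$

*Step 4. A partition of unity.* Fix a smooth function $\eta:\mathbb R\to[0,1]$ which vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,+\infty)$. Define
$$
\vartheta_i(z)=\frac{\eta(mz_i)}{\sum_j\eta(mz_j)} .
$$
On $\Delta$ the denominator is at least $1$. Along a unit vector, the first and second derivatives of the numerator and denominator are $O(m^2)$ and $O(m^3)$, respectively. So $\vartheta_i$ satisfies the hypotheses of Lemma 3.3 with $\beta=C_1m^2$, where $C_1$ is absolute.

Put $\theta_i=\vartheta_i(w/d)$ where $d>0$, and $\theta_i=1/m$ elsewhere. Then $\sum_i\theta_i=1$, and $d\le2mw_i$ wherever $\theta_i>0$. By Lemma 3.3, $H_i=\theta_iG$ is paraconvex with constant $1300\beta^2a$.

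*Step 5. Reduction of the dimension.* By (6), $H_i$ satisfies the hypothesis of Lemma 3.2 with $r=\theta_iw_i/2$ and $L=16m$. Thus $H_i\cap\ker\pi_i$ has nonempty compact values and is paraconvex with constant $1300(1+32m)\beta^2a$.

The space $\ker\pi_i$ is $\mathbb R^{m-1}$ with the max-norm. By induction, this multifunction has a selection $g_i$ which is paraaffine with constant $1300(1+32m)\beta^2aN_{m-1}$. Since $G(x)$ is convex,
$$
\sum_ig_i(x)\in\sum_i\theta_i(x)G(x)=G(x).
$$
Consequently $g=p+q+\sum_ig_i$ is a selection of $F$. Adding the constants, we may take $N_m=C_2m^8N_{m-1}$ with $C_2$ absolute. This completes the induction.

An Auerbach basis identifies any $m$-dimensional normed space with $\mathbb R^m$ with distortion at most $m$. Hence the factor $mN_m\le(C_0m)^{8m}$ is admissible in general.

The assertion on differentiability follows from Lemma 2.1. Finally, let $X$ be complete and $F$ closed. Then $\operatorname{dist}(0,F(\cdot))$ is finite and lower semicontinuous, so it is bounded on a ball by Baire's theorem. The function $D$ is locally bounded by Lemma 2.4. Therefore $F$ is bounded on a ball. □

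***Remark 4.1*** The construction of $g$ uses only that $\rho$ is nonnegative and even and that $\rho(th)\le t\rho(h)$ for $t\in[0,1]$. These properties pass to infima. Applying it to the infimum of all functions $\kappa\rho$ admissible for $F$, we obtain one selection which serves for all moduli at once.

The theorem also corrects approximate selections, and in this form the values may be unbounded.

**Theorem 4.2** *Let $\dim Y=m$, and let $F:X\rightrightarrows Y$ have nonempty closed values. Suppose that $F$ is paraconvex, $p:X\to Y$ is paraaffine and $r:X\to[0,+\infty)$ is paraconcave, all with constant $\kappa$. If $\operatorname{dist}(p(x),F(x))\le r(x)$ for all $x$, then $F$ has a selection $g$ which is paraaffine with constant $15C(m)\kappa$ and satisfies $\|g-p\|\le2r$.*

***Proof*** By Lemma 3.1, $(F-p)\cap2r\mathbb B$ is paraconvex with constant $14\kappa$. Its values are nonempty and compact. Apply Theorem 4.1 and add $p$. □

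**Open problem 1** *Can $C(m)$ be taken polynomial in $m$? Proposition 6.1 below shows that it must grow at least linearly.*

## 5 Extension and Approximation of Selections in Smooth Spaces

Throughout this section, $X$ is a Banach space, $1<\gamma\le2$, and
$$
\rho=\|\cdot\|^\gamma\ \text{ is itself paraconcave, with a constant }b\ge1 . \tag{7}
$$
In a Hilbert space, (7) holds with $\gamma=2$ and $b=1$. More generally, it holds when the modulus of smoothness of $X$ has power type $\gamma$ [22]. This includes $L^p$ for $1<p<\infty$ and $\gamma\le\min\{p,2\}$.

Extension of first-order jets without constraints is known in Hilbert spaces from Wells [21], and for general moduli from Azagra and Mudarra [1]. Condition (8) below is of the type used in [1]. The next theorem shows that a paraconvex constraint adds exactly one condition.

**Theorem 5.1** *Assume (7). Let $F:X\rightrightarrows\mathbb R^m$ have nonempty closed values and be paraconvex with constant $M$. Let $(P_z)_{z\in E}$ be continuous affine maps from $X$ to $\mathbb R^m$, indexed by a nonempty set $E\subseteq X$. Suppose that, for all $z,z'\in E$ and $x\in X$,*
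$$
\|P_z(x)-P_{z'}(x)\|\le M\big(\rho(x-z)+\rho(x-z')\big), \tag{8}
$$
$$
\operatorname{dist}(P_z(x),F(x))\le M\rho(x-z). \tag{9}
$$
*Then $F$ has a $C^{1,\gamma-1}$ selection, paraaffine with constant $30bC(m)M$, whose first-order Taylor polynomial at each $z\in E$ is $P_z$.*

*Conversely, the Taylor polynomials of a continuous selection which is paraaffine with constant $M$ satisfy (8) and (9).*

***Proof*** The converse follows from (3). For the direct assertion, (8) gives, for each $i$,
$$
\sup_{z\in E}\big(\pi_iP_z-M\rho(\cdot-z)\big)\le\inf_{z\in E}\big(\pi_iP_z+M\rho(\cdot-z)\big).
$$
By (7), the left side is paraconvex and the right side is paraconcave, with constant $bM$. Lemma 2.2 yields a mapping $p$, paraaffine with constant $bM$, such that $\|p-P_z\|\le M\rho(\cdot-z)$ for all $z\in E$.

The function $r=2M\inf_{z\in E}\rho(\cdot-z)$ is paraconcave with constant $2bM$, and $\operatorname{dist}(p,F)\le r$ by (9). Theorem 4.2 gives a selection $g$ with the stated constant and with
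$$
\|g-P_z\|\le5M\rho(\cdot-z)\qquad(z\in E).
$$
So $g$ is locally bounded and has the prescribed Taylor polynomials. □

For example, $F$ may be a fixed closed convex set, such as a cone of positive semidefinite matrices. In a Hilbert space we obtain $C^{1,1}$ extensions with values in that set, and the loss is independent of the set and of $\dim X$.

The next corollary is a constrained form of the approximation theorem of Lasry and Lions [16].

**Corollary 5.1** *Assume (7), and let $F:X\rightrightarrows\mathbb R^m$ be paraconvex with nonempty closed values. Every uniformly continuous selection $v$ of $F$ is a uniform limit of $C^{1,\gamma-1}$ selections.*

***Proof*** Given $\varepsilon>0$, there is $M$ with $\|v(x)-v(z)\|\le\varepsilon+M\rho(x-z)$ for all $x,z$. Insert $p_i$ between
$$
\sup_z\big(v_i(z)-\varepsilon-M\rho(\cdot-z)\big)\quad\text{and}\quad\inf_z\big(v_i(z)+\varepsilon+M\rho(\cdot-z)\big).
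$$
Then $\|p-v\|\le\varepsilon$. Theorem 4.2 with $r=\varepsilon$ gives a paraaffine selection within $3\varepsilon$ of $v$, and Lemma 2.1 applies. □

We finally allow empty values, as in [13,18].

**Corollary 5.2** *Assume (7). Let $F:X\rightrightarrows\mathbb R^m$ be closed and paraconvex, and let $\bar x\in\operatorname{Int}(\operatorname{Dom}F)$. Then $F$ has a $C^{1,\gamma-1}$ selection on a neighborhood of $\bar x$.*

***Proof*** Take $\bar x=0$, and let $U_r$ be the open ball of radius $r$ about $0$. By Baire's theorem, $\varphi=\operatorname{dist}(0,F(\cdot))$ is bounded near some point $x_0$ with $-x_0\in\operatorname{Dom}F$. The midpoint inequality then gives $\varphi\le R$ on some ball $U_{3\delta}$.

The proof of Lemma 3.1 shows that $G=F\cap2R\mathbb B$ is paraconvex on $U_{3\delta}$, with some constant $a$. Let $u$ be its support function for a functional of norm one. Given distinct $x,x'\in U_{2\delta}$, prolong the segment $[x,x']$ by the length $\delta$ beyond $x'$. Paraconcavity and $|u|\le2R$ give
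$$
u(x)-u(x')\le\delta^{-1}\big(4R+a(6\delta)^\gamma\big)\|x-x'\| .
$$

By (7) and Lemma 2.1, $\rho$ is of class $C^{1,\gamma-1}$. Composing it with a smooth function, we get a Lipschitz paraaffine function $\theta:X\to[0,1]$ which equals $1$ near $0$ and vanishes outside $U_\delta$. The product $\theta u$, extended by zero, is Lipschitz on $X$, uniformly in $u$.

Consider a step with $\|h\|\le\delta$. Either $\theta$ vanishes at the three points involved, or all three lie in $U_{2\delta}$. In the second case, with the notation of Lemma 3.3,
$$
A_s(\theta u)-\theta u=\theta(A_su-u)+u(A_s\theta-\theta)+\mathbb E(\tilde\theta-\theta)(\tilde u-u)\le C\,c(s),
$$
because $\mathbb E\|\xi\|^2\le\delta^{2-\gamma}c(s)$. If $\|h\|>\delta$, the same bound follows from the Lipschitz property, since $\mathbb E\|\xi\|\le2\delta^{1-\gamma}c(s)$. The constant $C$ is independent of $u$.

Thus $\theta G$, extended by $\{0\}$, is bounded and paraconvex on $X$. Apply Theorem 4.1. □

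**Open problem 2** *Does Corollary 5.2 hold in every Banach space, without (7)?*

## 6 Infinite-Dimensional Image Spaces and Nonpolyhedral Cones

The two main counterexamples of this section use the same auxiliary function.

**Lemma 6.1** *For all $\alpha,\Lambda>0$ there is a smooth function $w:\mathbb R\to[0,\alpha^2/2]$, supported in $[-2\alpha,2\alpha]$, such that $w''\le1$ everywhere and $w''\le-\Lambda$ near $0$.*

***Proof*** The second distributional derivative of $\frac12(\alpha-|\tau|)_+^2$ is $\mathbf 1_{[-\alpha,\alpha]}$ minus a point mass $2\alpha$ at $0$. Convolve with a sufficiently narrow standard mollifier. □

**Proposition 6.1** *Give $\mathbb R^2$ the Euclidean norm, take $\rho=\|\cdot\|^2$, and give $\mathbb R^m$ the $\ell_1$-norm. There is an absolute constant $c_0$ such that, for all $m\ge1$ and $\delta\in(0,1)$, some Hausdorff continuous $F_{m,\delta}:\mathbb R^2\rightrightarrows\mathbb R^m$ with nonempty compact values has the following properties.*

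*(i) It is paraconvex with constant $c_0$.*

*(ii) Its values lie in $c_0\mathbb B$, and equal $\{0\}$ when $|x_2|\ge\delta$.*

*(iii) If a selection on $(-\delta,\delta)^2$ has an $M$-Lipschitz derivative, then $M\ge m/4$.*

***Proof*** Let $f(x)=x_2(1-x_2^2)_+^3\sin x_1$, and let $c_1\ge1$ bound $|f|$ and $\|f''\|$. Take $w$ from Lemma 6.1 with $\alpha=1/(m+c_1+2)$ and $\Lambda=m$. Put $u^\pm(x)=w(x_2)\pm f(x)$. On the axis $x_2=0$,
$$
(u^\pm)''(x)(h,h)\le2|h_1h_2|-mh_2^2\le\|h\|^2/m .
$$
By continuity and periodicity, there is $q\in(0,\delta/20)$ such that $(u^\pm)''(x)(h,h)\le\lambda(x_2)\|h\|^2$ everywhere, where
$$
\lambda(\tau)=\begin{cases}2/m,&|\tau|\le q,\\ c_1+1,&q<|\tau|\le1,\\ 0,&|\tau|>1.\end{cases}
$$
Set $r_k=q^k$, $u_k^\pm(x)=r_k^2u^\pm(x/r_k)$ and
$$
F_{m,\delta}(x)=\prod_{k=1}^m\big[-u_k^-(x),\,u_k^+(x)\big].
$$
The intervals are nonempty since $w\ge0$, and (ii) holds with $c_0=c_1+3$.

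The intervals $(qr_k,r_k]$ are disjoint, so $\sum_k\lambda(\tau/r_k)\le c_0$ for all $\tau$. By (2), given $x$ and $s$, there are numbers $\varepsilon_k\ge0$ with
$$
A_su_k^\pm(x)-u_k^\pm(x)\le\varepsilon_k,\qquad\sum_k\varepsilon_k\le c_0c(s).
$$
This proves (i).

For (iii), let $g$ be such a selection. We may assume $M\le m$. The function $v=g_k-r_k^2f(\cdot/r_k)$ satisfies $|v|\le\alpha^2r_k^2/2$, and its derivative is $(m+c_1)$-Lipschitz. Taylor's formula between $(\tau,0)$ and $(\tau,\alpha r_k)$ gives
$$
|\partial_2v(\tau,0)|\le\alpha r_k+\tfrac12(m+c_1)\alpha r_k=\tfrac12r_k .
$$
So the curve $\Gamma(\tau)=\partial_2g(\tau,0)$ satisfies $|\Gamma_k(\tau)-r_k\sin(\tau/r_k)|\le r_k/2$.

Between consecutive extrema of $\sin(\tau/r_k)$, the coordinate $\Gamma_k$ changes by at least $r_k$. Its variation on $(-\delta,\delta)$ is therefore at least $2\delta/\pi-2r_k\ge\delta/2$. Since $\Gamma$ is $M$-Lipschitz for the $\ell_1$-norm, summation over $k$ gives $m\delta/2\le2\delta M$. □

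**Theorem 6.1** *Let $X$ be a normed space with $\dim X\ge2$, let $Y$ be a Banach space, and let $\rho=\|\cdot\|^2$. The following assertions are equivalent.*

*(i) $Y$ is finite-dimensional.*

*(ii) Every bounded paraconvex $F:X\rightrightarrows Y$ with nonempty compact values has a $C^{1,1}$ selection.*

*(iii) Every such $F$ which is also Hausdorff continuous has a $C^{1,1}$ selection on some neighborhood of $0$.*

***Proof*** Theorem 4.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is trivial. Suppose that $Y$ is infinite-dimensional, and first let $X=\mathbb R^2$.

Put $m_j=16^j$ and $\delta_j=2^{-j-2}$. By Dvoretzky's theorem there are linear maps $T_j:\mathbb R^{m_j}\to Y$ with
$$
\|T_jy\|\le\|y\|_1\le2\cdot4^j\|T_jy\| .
$$
Define
$$
F(x)=\sum_{j\ge1}2^{-j}\,T_jF_{m_j,\delta_j}(x_1,x_2-2^{-j}).
$$
The strips $|x_2-2^{-j}|<\delta_j$ are disjoint, so at each point at most one summand differs from $\{0\}$. The multifunction $F$ is bounded, Hausdorff continuous and paraconvex with constant $c_0$. Its values are nonempty and compact.

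Suppose that a selection $g$ has an $M$-Lipschitz derivative near $0$. For large $j$, the mapping $2^jT_j^{-1}g(x_1,x_2+2^{-j})$ is a selection of $F_{m_j,\delta_j}$ on $(-\delta_j,\delta_j)^2$. Proposition 6.1 gives $2\cdot8^jM\ge16^j/4$, which is false for large $j$.

For general $X$, choose continuous linear maps $P:X\to\mathbb R^2$ and $J:\mathbb R^2\to X$ with $PJ=\mathrm{Id}$. Then $F\circ P$ contradicts (iii), since composing a selection with $J$ gives a selection of $F$. □

***Remark 6.1*** If both spaces are infinite-dimensional and the values are only closed and bounded, even differentiability can fail. Let $X=Y=\ell_2$ and $\rho=\|\cdot\|^\gamma$ with $1<\gamma\le2$. By Lemma 3.1,
$$
F(x)=\{y:\ y_i\ge|x_i|\ \text{for all }i,\ \ \|y\|\le2(1+\|x\|^\gamma)\}
$$
is paraconvex. We adapt the classical argument for the map $x\mapsto(|x_i|)_i$. If a selection $g$ were Fréchet differentiable at $x$, some $\tau>0$ would satisfy
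$$
\|g(x+\tau e_i)+g(x-\tau e_i)-2g(x)\|\le\tau
$$
for all basis vectors $e_i$. Then $g_i(x)\ge\tau/2$ for all $i$, which is impossible in $\ell_2$.

There is a second natural vector form of Ilmanen's lemma, in which the two mappings are compared by means of a cone $K$. Write $y\le_Kz$ when $z-y\in K$.

**Theorem 6.2** *Let $K\subseteq\mathbb R^m$ be a closed convex pointed cone.*

*(i) Suppose that $K$ is polyhedral, and let $X$ and $\rho$ be arbitrary. If $f\le_K\bar f$ on $X$, and if $f+K$ and $\bar f-K$ are paraconvex with constant $\kappa$, then $f\le_Kg\le_K\bar f$ for some $g$ which is paraaffine with constant $C_K\kappa$. The factor $C_K$ depends only on $K$.*

*(ii) Suppose that $K$ is not polyhedral, and let $X=\mathbb R$ and $\rho(h)=h^2$. There are continuous mappings $f\le_K\bar f$, with $f+K$ and $\bar f-K$ paraconvex, such that no mapping between them is $C^{1,1}$ near $0$.*

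***Proof*** (i) The set $F(x)=(f(x)+K)\cap(\bar f(x)-K)$ is nonempty and compact. It is described by finitely many linear inequalities whose normals do not depend on $x$. Every point of $A_sF(x)$ is within $\kappa c(s)$ of both $f(x)+K$ and $\bar f(x)-K$. By Hoffman's bound, $F$ is paraconvex with a constant proportional to $\kappa$. Apply Theorem 4.1.

(ii) We use the Euclidean norm. Since $K$ is generated by its extreme rays, there are infinitely many distinct ones $\mathbb R_+e_j$, with $\|e_j\|=1$. The polar cone $K^\circ$ has nonempty interior. The convex sets
$$
Z_j=K^\circ\cap e_j^\perp\cap\mathbb B
$$
lie in distinct hyperplanes and in the boundary of the convex body $K^\circ\cap\mathbb B$. Their $(m-1)$-dimensional volumes are therefore summable, and their minimal widths in $e_j^\perp$ tend to $0$. As $0\in Z_j$, there are unit vectors $v_j\perp e_j$ and positive numbers $\varepsilon_j\to0$ with $|\langle\cdot,v_j\rangle|\le\varepsilon_j$ on $Z_j$.

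The polar of $K+\mathbb Re_j$ is $K^\circ\cap e_j^\perp$, so $\operatorname{dist}(\pm v_j,K+\mathbb Re_j)\le\varepsilon_j$. Put $y_j=v_j/(2\varepsilon_j)$. By convexity, there is $\Lambda_j>0$ such that
$$
\sigma y_j+\Lambda e_j\in K+\mathbb B\qquad\text{for }|\sigma|\le1,\ \Lambda\ge\Lambda_j . \tag{10}
$$

Let $I_j=(2^{-j},2^{1-j})$. By Lemma 6.1, there is a smooth $w_j:\mathbb R\to[0,1/j]$, supported in $I_j$, with $w_j''\le1$ everywhere and $w_j''\le-\Lambda_j$ on an open subinterval. Choose a smooth $\psi_j$, supported in that subinterval, with $\max|\psi_j''|=1$ and $|\psi_j|\le\varepsilon_j/j$. Set
$$
f=\sum_j(\psi_jy_j-w_je_j),\qquad\bar f=\sum_j(\psi_jy_j+w_je_j).
$$
These mappings are continuous, and $f\le_K\bar f$.

By (10) and $w_j''\le1$, the second derivatives of the partial sums of $f$ and of $-\bar f$ take their values in $K+\mathbb B$. Formula (2) then shows that $A_sf-f$ and $\bar f-A_s\bar f$ lie in $K+c(s)\mathbb B$. So $f+K$ and $\bar f-K$ are paraconvex.

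Let $f\le_Kg\le_K\bar f$. On $I_j$ we have $\bar f-f=2w_je_j$, and extremality forces $g-f\in\mathbb R_+e_j$. Hence $\langle v_j,g\rangle=\psi_j/(2\varepsilon_j)$ on $I_j$. The second derivative of this function reaches $1/(2\varepsilon_j)$ in absolute value. Since $\varepsilon_j\to0$, the mapping $g$ is not $C^{1,1}$ near $0$. □

In particular, Ilmanen's lemma fails for symmetric $2\times2$ matrices with their usual order.

**Open problem 3** *Does Theorem 4.1 hold for an arbitrary Banach space $Y$ if every value $F(x)$ has dimension at most $m$? The values in the proof of Theorem 6.1 have finite but unbounded dimensions.*

## 7 Conclusions

An everywhere defined paraconvex multifunction with nonempty compact values in a finite-dimensional space contains a single-valued one with the same modulus, whatever the geometry of the domain. For the quadratic modulus and domains of dimension at least two, finite dimensionality of the image space is also necessary. If paraconvexity is imposed separately on two mappings ordered by a closed convex pointed cone of $\mathbb R^m$, insertion holds exactly for polyhedral cones. The growth of $C(m)$, the local statement on nonsmooth spaces, and the case of values of bounded dimension are not settled here.
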